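\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Wh}{\mathscr{W}}
\newcommand{\mo}{\mathscr{P}}
\newcommand{\Qi}{\mathscr{Q}}
\newcommand{\Ei}{\mathscr{E}}
\newcommand{\Ha}{\mathcal{H}^h}
\newcommand{\No}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}

\title[Asymptotic equivalence for adversarial bursts]{Asymptotic equivalence for adversarial bursts and bounded variation perturbations of white noise}
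\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An adversary sees a path of the Gaussian white noise model on $[0,1]$ and rewrites its increments on a small set of times. We identify the statistical experiment that remains. The drift ranges over a compact subset of $L_2$, and the diffusion coefficient is fixed, known, positive and $C^1$. If $n$ equidistant increments are observed and the corrupted ones form bursts of lengths $\ell_k$ with $\sum_k\sqrt{\ell_k}\le s\sqrt{n/\ln\ln n}$, the model is asymptotically equivalent, for worst-case risks, to white noise with an adversarial perturbation of total variation $2\sqrt2\,s$, in units of the noise. For continuous observations the equivalence is exact, with $s$ bounding the Hausdorff measure of the corrupted set in the gauge $\sqrt{r\ln\ln(1/r)}$. The proof also gives a sharp bound on the singularity of any finite variation difference of two Brownian motions, attained in Pitman's $2M-X$ theorem, and a sharp isoperimetric inequality on Wiener space.
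\end{abstract}

\maketitle

\section*{Introduction}
Let $\{X_t\}_{t\in[0,1]}$ be a process of the form
\begin{equation}\label{X}
X_t=Y_t+A_t,\qquad Y_t=\int_0^tf(u)du+\int_0^t\sigma(u)dW_u,
\end{equation}
where:
\begin{itemize}
\item $W$ is a standard Brownian motion and $\sigma(\cdot)$ is known;
\item the drift $f(\cdot)$, in a non-parametric class $\F$, is the parameter of interest;
\item $A$ is a c\`adl\`ag nuisance process. Its law is unknown, its values may be arbitrarily large, and it may depend on $f$ and on the whole path of $W$. Only the set of times at which it moves is restricted.
\end{itemize}
Mariucci \cite{M} studied the case where $A$ is an inhomogeneous compound Poisson process independent of $W$. She showed that the jumps can be filtered out, exactly from the whole path and, under conditions on their law, asymptotically from discrete data. Her result leads to two questions:
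\begin{enumerate}
\item On how large a set of times can $A$ act before information about $f(\cdot)$ is lost?
\item When information is lost, which experiment is left?
\end{enumerate}

We answer both. In the model $\Qi_n(s)$ one observes $(X_{i/n})_{i\le n}$, and the non-zero increments of $A$ lie in blocks of consecutive indices, or \emph{bursts}, whose lengths satisfy
$$\sum_k\sqrt{\ell_k}\le s\sqrt{\frac n{\ln\ln n}}.$$
The square root puts on one scale two familiar situations: $o(\sqrt n)$ isolated outliers, and one gap of length $o(n)$. In the model $\mo(s)$ one observes the whole path, and $A$ is carried by a set of Hausdorff measure at most $s$ for the gauge $\sqrt{r\ln\ln(1/r)}$. In the model $\Wh(r)$ one also observes the whole path, but the restriction concerns the size of $A$ and not its location: $A$ is continuous and $\int_0^1|dA|/\sigma\le r$. Thus $\Wh=\Wh(0)$ is the usual white noise model. These models are compared through the version of the Le Cam $\Delta$-distance that controls worst-case risks (Section \ref{sec:lecam}).

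\begin{theorem}\label{teo}
Let $\F$ be a compact subset of $L_2([0,1])$ and let $\sigma(\cdot)$ be positive and of class $C^1$, neither depending on $n$. If $s_n\to s\in[0,\infty)$, then
$$\Delta\big(\Qi_n(s_n),\Wh(2\sqrt2\,s)\big)\to0\qquad\text{and}\qquad\Delta\big(\mo(s),\Wh(2\sqrt2\,s)\big)=0.$$
If $\F$ has at least two elements and $(s_n)$ is any non-negative sequence, then $\Delta(\Qi_n(s_n),\Wh)\to0$ if and only if $s_n\to0$.
\end{theorem}

So there is an exact rate of exchange between where a perturbation acts and how large it is: one unit of Hausdorff measure is worth $2\sqrt2$ units of total variation. This has consequences outside statistics. If two Brownian motions, coupled in any way, differ by a process of finite variation, then the variation of that process on any set is at most $2\sqrt2$ times the Hausdorff measure of the set. In particular, this bounds the drift created by any enlargement of filtration that keeps Brownian motion a semimartingale. We also obtain a Gaussian isoperimetric inequality in which the distance between two paths is the measure of the set where their increments differ.

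Asymptotic equivalence for non-parametric models goes back to \cite{BL,N96}; for processes with jumps see \cite{M,M2}. The separation of jumps from a Brownian component is studied in \cite{Man,GI}, among many others. The closest work we know on perturbations carried by fractal sets is that of Lev, Peled and Peres \cite{LPP}. They show that $1/2$ is the critical Hausdorff dimension for recovering or detecting a measure in white noise. Their measure is chosen independently of the noise, as is the signal in the earlier problem of Davis and Monroe \cite{DM}, and the question is whether recovery is possible. Here the perturbation may depend on the noise, and we compute exactly what is lost when it cannot be removed. An iterated logarithm also appears as the price of adaptation to a sparsity near $\sqrt n$ in the estimation of a linear functional \cite{CCTV}.

The proof has two halves that meet at the same constant. The first is a multiscale filter, built from truncation in the spirit of Huber \cite{H} and from McShane's extension formula \cite{McS}. This is the main new construction. The second replaces a linear drift by a singular one without changing the law of the path. It uses two classical ideas: a reflection related to Pitman's theorem \cite{P,GK,BBO}, and the covering argument behind the exact Hausdorff measure of the Brownian zero set \cite{TW,Per}.

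Sections \ref{sec:pert} to \ref{sec:par} contain the definitions. The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:disc}. The filter is built in Sections \ref{sec:sum} and \ref{sec:filter}, and the reflection in Section \ref{sec:flip}. Sections \ref{sec:kernel} to \ref{sec:cor} turn them into Markov kernels and conclude. Some routine verifications are left to an appendix.

\section{Assumptions and main results}
\subsection{Perturbations}\label{sec:pert}
Let $D$ be the space of c\`adl\`ag functions on $[0,1]$ vanishing at $0$, and $C$ the subspace of continuous ones. For $x\in D$ and $I=(u,v]$ we write $x(I)=x_v-x_u$. We denote by $V(x;I)$ the total variation of $x$ on $[u,v]$, and set $V(x)=V(x;(0,1])$. The compact set $\supp x$ consists of the points having no neighbourhood on which $x$ is constant. Put
$$\lambda(x)=\ln\ln\max(x,e^e),\qquad h(r)=\sqrt{r\lambda(1/r)},\qquad h(0)=0.$$
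The associated Hausdorff measure is
$$\Ha(E)=\lim_{\zeta\downarrow0}\ \inf\Big\{\sum_kh(|I_k|):\ E\subset\bigcup_kI_k,\ I_k\text{ intervals of length }|I_k|\le\zeta\Big\}.$$

\begin{fact}\label{fact:h}
The function $h$ is continuous, non-decreasing and subadditive. There is a constant $C_0$ such that $\sum_{i\ge0}h(2^{-i}r)\le C_0h(r)$ for all $r>0$.
\end{fact}

\begin{defn}
A Borel set $E$ \emph{carries} $x\in D$ if $x=x'+x''$ with $x',x''\in D$, where $\supp x'\subset E$, and $x''$ has finite variation and $|dx''|(E^c)=0$. The path $x$ has \emph{size at most $s$} if it is carried by a set $E$ with $\Ha(E)\le s$.
\end{defn}

The term $x'$ may have infinite variation, while $x''$ allows for dense sets of jumps. A \emph{block} is a set of consecutive integers.

\begin{defn}
A path $x\in D$ is \emph{$(n,s)$-admissible} if the indices $i\le n$ with $x_{i/n}\ne x_{(i-1)/n}$ can be covered by blocks whose cardinalities satisfy $\sum_k\sqrt{\ell_k}\le s\sqrt{n/\lambda(n)}$.
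\end{defn}

Merging overlapping blocks does not increase this sum, so the blocks can be taken disjoint.

\subsection{Le Cam theory with a nuisance}\label{sec:lecam}
A \emph{model} is a family $\Ei=(\Ei_f)_{f\in\F}$ of sets of laws on a common sample space. The set $\Ei_f$ lists the possible laws of the data when the parameter is $f$. We put
$$\delta(\Ei,\Ei')=\inf_K\ \sup_{f\in\F}\ \sup_{P\in\Ei_f}\ \inf_{P'\in\Ei'_f}\|KP-P'\|_{TV},$$
where $K$ runs over Markov kernels, and $\Delta(\Ei,\Ei')=\max\{\delta(\Ei,\Ei'),\delta(\Ei',\Ei)\}$. The kernel may depend neither on $f$ nor on the nuisance. For singletons this is the deficiency of Le Cam \cite{LC}; for the comparison of experiments made of sets of laws, see also \cite{Bu}.

The triangle inequality follows by composing kernels. Moreover, take a loss with values in $[0,1]$ and a procedure in $\Ei'$. Composing it with a nearly optimal $K$ gives a procedure in $\Ei$ whose worst-case risk, at every $f$, is larger by at most $\delta(\Ei,\Ei')$ plus an arbitrarily small amount. Hence the minimax risks of two models differ by at most their $\Delta$-distance.

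We shall use the following two tools.

\begin{property}\label{prop:glue}
Let $Y^*,A^*$ be random paths, and suppose that the law of $Y^*$ is within $\eta$ of a law $P$ in total variation. On an extension of the probability space there is a path $Y'$ of law $P$ such that the laws of $Y^*+A^*$ and $Y'+A^*$ are within $\eta$ of each other.
\end{property}

\begin{fact}[see \cite{BLM}, Chapters 3, 5 and 10]\label{fact:gauss}
Let $Z$ be a standard Gaussian vector in $\R^m$, let $G:\R^m\to\R$ be $c$-Lipschitz for the Euclidean norm, and let $\phi$ be the $\No(0,1)$ distribution function. Then
$$\operatorname{Var}G(Z)\le\E|\nabla G(Z)|^2,\qquad\p\big(|G(Z)-\E G(Z)|\ge t\big)\le2e^{-t^2/(2c^2)}.$$
If $B$ is closed and $\p(Z\in B)\ge\phi(\alpha)$, then $\p(\operatorname{dist}(Z,B)\le r)\ge\phi(\alpha+r)$ for all $r\ge0$.
\end{fact}

\subsection{The parameter space and the models}\label{sec:par}
Our assumptions are:
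\begin{itemize}
\item[(F)] $\F$ is a compact subset of $L_2([0,1])$.
\item[(S)] $\sigma(\cdot)$ is positive and continuously differentiable on $[0,1]$.
\end{itemize}
Assumption (F) holds for every closed, uniformly bounded H\"older ball, whatever its exponent.

In each model below, the set attached to $f$ consists of the laws of the observation as $(W,A)$ ranges over all pairs of processes such that $W$ is a Brownian motion and $A$ satisfies the constraint almost surely.
\begin{itemize}
\item $\Qi_n(s)$: one observes $(X_{i/n})_{i\le n}$, and $A$ is $(n,s)$-admissible.
\item $\mo(s)$: one observes $X$, and $A$ has size at most $s$.
\item $\Wh(r)$: one observes $X$, and $A$ is continuous, of finite variation, with $\int_0^1|dA|/\sigma\le r$.
\end{itemize}
The law of $Y$ is denoted by $P_f$.

\subsection{Main results and examples}\label{sec:main}
\begin{theorem}\label{teo1}
Assume (F) and (S). If $s_n\to s\in[0,\infty)$, then
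$$\Delta\big(\Qi_n(s_n),\Wh(2\sqrt2\,s)\big)\to0.$$
\end{theorem}

\begin{theorem}\label{teo2}
Assume (F) and (S). For every $s\in[0,\infty)$,
$$\Delta\big(\mo(s),\Wh(2\sqrt2\,s)\big)=0.$$
The equality $\delta(\mo(s),\Wh(2\sqrt2\,s))=0$ holds even for $\F=L_2([0,1])$, and is realised by a deterministic map that does not depend on $s$.
\end{theorem}

That map comes from the following statement, whose exceptional set does not depend on the perturbation.

\begin{theorem}\label{teo3}
There are a Borel set $\Omega_0\subset C$ of Wiener measure one and a Borel map $\Phi:D\to C$ with the following properties.
\begin{enumerate}[(i)]
\item If $w\in\Omega_0$ and $x\in D$ is carried by $E$, then $V\big(\Phi(w+x)-w\big)\le2\sqrt2\,\Ha(E)$.
\item If $w,w'\in\Omega_0$ and $w'-w$ has finite variation, then $|d(w'-w)|(E)\le2\sqrt2\,\Ha(E)$ for every Borel set $E\subset[0,1]$.
\end{enumerate}
\end{theorem}

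\begin{cor}\label{cor1}
Let $W,W'$ be Brownian motions on one probability space such that $A=W-W'$ has finite variation on $[0,1]$. Then, almost surely,
\begin{equation}\label{eq:two}
|dA|(E)\le2\sqrt2\,\Ha(E)\quad\text{for all Borel sets }E\subset[0,1].
\end{equation}
In particular, \eqref{eq:two} holds for the finite variation part of $W$ in any enlarged filtration in which $W$ is a semimartingale. In neither statement can $2\sqrt2$ be lowered.
\end{cor}

\begin{cor}\label{cor2}
Let $B\subset C$ be a Borel set of Wiener measure $\phi(\alpha)$, $\alpha\in\R$, and let $s\ge0$. Then
$$\sup_A\p(W+A\in B)\ge\phi(\alpha+2\sqrt2\,s),$$
the supremum being over processes $A$ of size at most $s$, defined jointly with $W$. Equality holds for $B=\{w\in\Omega_0:w_1\le\alpha\}$.
\end{cor}

\begin{ex}Jumps and singular drifts:
Suppose that $A$ has finite variation and that $dA$ is carried by a set of Hausdorff dimension less than $1/2$, for instance a countable set. Then $A$ has size zero, and $Y$ is recovered exactly. No condition on the jump law and no independence are needed. If $A$ is independent of $W$ with a fixed law, one can also simulate $X$ from $Y$, so the two experiments are equivalent in the ordinary sense. This contains the continuous-time equivalence of \cite{M}, under (S).
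\end{ex}

\begin{ex}Testing a constant drift:
Take $\sigma\equiv1$ and $\F=\{0,\theta\}$ with $\theta>0$. In $\Qi_n(s)$, the smallest sum of the two worst-case error probabilities converges to
$$2\phi\big(-(\theta/2-2\sqrt2\,s)^+\big).$$
It suffices to check this in $\Wh(r)$, $r=2\sqrt2\,s$. If $r<\theta/2$, the test $\{X_1>\theta/2\}$ attains this value. No test does better, since the two hypotheses contain $P_r$ and $P_{\theta-r}$. If $r\ge\theta/2$, both contain $P_{\theta/2}$. Thus the hypotheses become indistinguishable exactly when $\theta\le4\sqrt2\,s$.
\end{ex}

\subsection{Discussion}\label{sec:disc}
\begin{remark}
The loss of information comes from mixing many burst lengths. Let $\sigma\equiv1$ and suppose that all bursts had one known length $\ell$. Cut the sample into groups of $\ell$ increments, truncate each group sum at $\pm K_n\sqrt{\ell/n}$, and add the results. If $K_n\to\infty$, this gives $Y_1+o_\p(1)$ on clean data. The bursts move it by at most $4K_ns/\sqrt{\lambda(n)}$, which vanishes when $K_n$ grows slowly.
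\end{remark}

\begin{remark}
Theorem \ref{teo2} is exact, so it holds along any sequence of noise levels $\varepsilon_n\sigma(\cdot)$. Theorem \ref{teo1} concerns a fixed noise level. By rescaling, it also describes the local experiments with drifts $f_0+\varepsilon_n\F$ and noise $\varepsilon_n\sigma(\cdot)$, for known $f_0$ and any $\varepsilon_n>0$. For $\varepsilon_n=n^{-1/2}$ these are the local alternatives of Gaussian regression. In contrast with \cite{M}, we give no rate of convergence and no global small-noise statement for discrete data. Such a statement would need a different budget, since for $s>0$ one admissible burst erases a time interval of length of order $1/\ln\ln n$.
\end{remark}

\section{Proofs}
It is enough to treat $\sigma\equiv1$ (see the Appendix), and we assume this from now on.

\subsection{A robust version of the sum}\label{sec:sum}
For a set $I$ of indices we write $|I|=\#I/n$, the length of time it represents.

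\begin{prop}\label{prop:sum}
For every $\eta>0$ there is $\zeta>0$ such that, for all integers $1\le m\le n$, some function $F:\R^m\to\R$ has the following properties.
\begin{enumerate}[(a)]
\item For all $x,y\in\R^m$ and all blocks $I_1,I_2,\ldots\subset\{1,\dots,m\}$ with $|I_k|\le\zeta$,
$$|F(x)-F(y)|\le2\sqrt2(1+\eta)\sum_kh(|I_k|)+\sum_{i\notin\bigcup_kI_k}|x_i-y_i|.$$
\item If $\xi_1,\dots,\xi_m$ are independent $\No(0,1/n)$ variables, then $\E\big(F(\xi)-\sum_i\xi_i\big)^2\le\eta^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $\gamma>1$ and an integer $p\ge1$ such that
\begin{equation}\label{eq:choice}
\sqrt\gamma\,\Big(1+\frac{2+2C_0}p\Big)\le1+\eta,
\end{equation}
and put $\tau=\sqrt{2\gamma}\,h$. The number $\zeta$ will be chosen in Step 3, in terms of $\gamma,p,\eta$ only. If $\zeta n<1$ there are no non-empty blocks in (a), and the plain sum will do. So let $\zeta n\ge1$.

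STEP 1: \emph{A family of trees.} For $q\in\{1,\dots,p\}$ let $b_0=1$ and $b_k=2^{q+(k-1)p}$, $k\ge1$. Let $K\ge1$ be the largest $k$ with $b_k\le2^p\zeta n$, and let $u\in\{0,\dots,b_K-1\}$. The \emph{cells of generation $k$}, $0\le k\le K$, are the non-empty level sets of $i\mapsto\lfloor(i+u)/b_k\rfloor$ on $\{1,\dots,m\}$. A cell $J$ of generation $k\ge1$ is the union of $\nu\le2^p$ cells $J_1,\dots,J_\nu$ of generation $k-1$, its children. A \emph{run of $J$} is a union of consecutive children of $J$.

For $y,z\in\R^\nu$ put
$$d_J(y,z)=\min_{\mathcal R}\Big\{\sum_{R\in\mathcal R}2\tau(|R|)+\sum_{l:\,J_l\not\subset\bigcup\mathcal R}|y_l-z_l|\Big\},$$
the minimum being over all families $\mathcal R$ of runs of $J$, including the empty one. Taking unions of families gives the triangle inequality. As $\tau$ is non-decreasing and subadditive, overlapping runs can be merged, so the minimum is attained at a disjoint family. Consequently, the sum $\sum_ly_l$ is $1$-Lipschitz for $d_J$ on the compact symmetric set
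$$G_J=\Big\{y\in\R^\nu:\ \Big|\sum_{l:\,J_l\subset R}y_l\Big|\le\tau(|R|)\text{ for every run $R$ of $J$}\Big\}.$$
Extend it to $\R^\nu$ by
$$\psi_J^+(y)=\min_{z\in G_J}\Big\{\sum_lz_l+d_J(y,z)\Big\},\qquad\psi_J(y)=\frac{\psi_J^+(y)-\psi_J^+(-y)}2.$$
The function $\psi_J$ is odd, is $1$-Lipschitz for $d_J$, and equals the sum on $G_J$. Starting from $F_{\{i\}}(x)=x_i$ in generation $0$, define
$$F_J(x)=\psi_J\big(F_{J_1}(x),\dots,F_{J_\nu}(x)\big),\qquad F^{q,u}=\sum_{J\text{ of generation }K}F_J.$$

STEP 2: \emph{Sensitivity.} For every family $\mathcal C$ of runs, of any cells,
\begin{equation}\label{eq:runs}
|F^{q,u}(x)-F^{q,u}(y)|\le\sum_{R\in\mathcal C}2\tau(|R|)+\sum_{i\notin\bigcup\mathcal C}|x_i-y_i|.
\end{equation}
Indeed, the same inequality holds for each $F_J$, counting only the indices in $J$ and the runs of $J$ or of its descendants. This follows by induction on the generation: in the definition of $d_J$, take for $\mathcal R$ the runs of $J$ belonging to $\mathcal C$, and apply the induction hypothesis to the children they do not cover. In particular, each $F_J$ is $1$-Lipschitz for the $\ell_1$ norm. It is also odd, and depends only on $(x_i)_{i\in J}$.

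STEP 3: \emph{Accuracy.} Call a cell $J$ of generation $k\ge1$ \emph{good} if the vector $(F_{J_l}(\xi))_l$ satisfies strictly all the inequalities defining $G_J$. For a run $R$ of $J$, the variable $\sum_{J_l\subset R}F_{J_l}(\xi)$ is centred, by oddness. It is a $\sqrt{|R|}$-Lipschitz function of the standard Gaussian vector $\sqrt n\,\xi$. By Fact \ref{fact:gauss}, its modulus reaches $\tau(|R|)$ with probability at most
$$2e^{-\gamma\lambda(1/|R|)}\le2e^{-\gamma\lambda(n/b_k)}.$$
A cell has at most $4^p$ runs, and $b_{K-j}\le2^{p-j}\zeta n$. So, for each $i$, the probability that some cell of generation $k\geq 1$ containing $i$ is not good is at most
$$\pi(\zeta)=2\cdot4^p\sum_{j\ge0}\exp\big(-\gamma\lambda(2^{j-p}/\zeta)\big).$$
For small $\zeta$ the $j$-th term is $(j\ln2+\ln(2^{-p}/\zeta))^{-\gamma}$. Since $\gamma>1$, we have $\pi(\zeta)\to0$ as $\zeta\to0$. Choose $\zeta$ with $4\pi(\zeta)\le\eta^2$.

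If all these cells are good, they remain so after a small change of $\xi_i$, and therefore $\partial_iF^{q,u}(\xi)=1$. In any case $|\partial_iF^{q,u}|\le1$ almost everywhere. Oddness and the variance bound in Fact \ref{fact:gauss} now give
\begin{equation}\label{eq:acc}
\E\Big(F^{q,u}(\xi)-\sum_i\xi_i\Big)^2\le\frac1n\sum_{i=1}^m\E\big(\partial_iF^{q,u}(\xi)-1\big)^2\le4\pi(\zeta)\le\eta^2.
\end{equation}

STEP 4: \emph{Averaging over the trees.} Let $F$ be the mean of $F^{q,u}$ when $q$ is uniform and, given $q$, $u$ is uniform. Property (b) follows from \eqref{eq:acc} by convexity.

For (a), consider a block $I$ of cardinality $\ell\le\zeta n$. Given $q$, let $k$ satisfy $b_k\le\ell<b_{k+1}$. Then $b_{k+1}\le2^p\zeta n$, so $k+1\le K$. The block meets one or two cells of generation $k+1$; let $N\in\{1,2\}$ be their number. The generation $k$ cells of full cardinality $b_k$ that lie in $I$ form at most $N$ runs.

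Since $\ell\ge b_k$, the rest of $I$ consists of at most two pieces. Each has fewer than $b_k$ elements and begins or ends at a division point of generation $k$. Expanding its cardinality in the mixed base $(b_j)$ splits such a piece into at most one run of a cell of generation $j$, for each $1\le j\le k$. That run has fewer than $b_j$ elements. Thus $I$ is a union of runs $R$ with
$$\sum_Rh(|R|)\le Nh(|I|)+2\sum_{j=1}^kh(b_j/n).$$

Given $q$, the probability that $N=2$ is at most $\ell/b_{k+1}$. Each power $2^i$, $i\ge1$, occurs in the sequence $(b_j)$ for exactly one value of $q$. Hence the mean of the right-hand side is at most
$$h(|I|)\Big(1+\frac1p\sum_{i:\,2^i>\ell}\frac\ell{2^i}\Big)+\frac2p\sum_{i\ge1:\,2^i\le\ell}h(2^i/n)\le\Big(1+\frac{2+2C_0}p\Big)h(|I|).$$
Apply \eqref{eq:runs} to the runs obtained from $I_1,I_2,\dots$, take the mean, and use \eqref{eq:choice}.
\end{proof}

\subsection{The filter in continuous time}\label{sec:filter}
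In this subsection $I$ and $J$ denote intervals $(u,v]\subset(0,1]$ with dyadic rational endpoints. For $x\in D$ set
$$\rho_J^\zeta(x)=\inf\sum_I\min\big\{2\sqrt2\,h(|I|),\,V(x;I)\big\},\qquad\rho_J(x)=\sup_{\zeta>0}\rho_J^\zeta(x),$$
the infimum being over finite partitions of $J$ into intervals $I$ of length at most $\zeta$. We omit the subscript when $J=(0,1]$.

\begin{lemma}\label{lem:rho}
\begin{enumerate}[(a)]
\item The map $J\mapsto\rho_J(x)$ is additive over adjacent intervals.
\item If $\rho(x)<\infty$, then $\sup_{|J|\le\zeta}\rho_J(x)\to0$ as $\zeta\to0$.
\item Let $E$ be a Borel set and $x=x'+x''$, where $\supp x'\subset E$ and $x''$ has finite variation. Then $\rho(x)\le2\sqrt2\,\Ha(E)+|dx''|(E^c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Partitions can be concatenated. Conversely, adding a division point raises the sum by at most $2\sqrt2\,h(\zeta)$, which tends to $0$ with $\zeta$.

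(b) Use $J$ as one interval of a partition. By (a), this gives $\rho^\zeta(x)\le2\sqrt2\,h(\zeta)+\rho(x)-\rho_J(x)$. The claim follows since $\rho^\zeta(x)\to\rho(x)$.

(c) Assume $\Ha(E)<\infty$. Cover $E$ by relatively open subintervals $U_k$ of $[0,1]$, with dyadic endpoints and lengths at most $\zeta$, such that $\sum_kh(|U_k|)\le\Ha(E)+\zeta$. Finitely many of them cover the compact set $\supp x'$ and all of $E$ except a set of $|dx''|$-measure at most $\zeta$. Replace these by half-open intervals with the same endpoints, and shorten them to make them disjoint without changing their union.

The rest of $(0,1]$ is a finite union of intervals, which we subdivide to have mesh at most $\zeta$. On these, $x'$ has no variation, and the variations of $x''$ add up to at most $|dx''|(E^c)+\zeta$. Hence $\rho^\zeta(x)\le2\sqrt2(\Ha(E)+\zeta)+|dx''|(E^c)+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo3}]
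Fix $J$ and $\eta=2^{-l}$. For $n=2^N$ large, let $F_N(x)$ be the function of Proposition \ref{prop:sum}, with $m=n|J|$, evaluated at the increments of $x$ over the sampling intervals in $J$. Any given partition of $J$ lies on the grid for $N$ large. So property (a) of that proposition yields
\begin{equation}\label{eq:limsup}
\limsup_N|F_N(x)-F_N(y)|\le(1+\eta)\rho_J(x-y),\qquad x,y\in D.
\end{equation}

By property (b), the variables $F_N(W)$ lie in the closed $L_2(\p)$ ball of radius $\eta$ about $W(J)$. By weak compactness and Mazur's lemma, there are finite convex combinations $G_N$ of $F_N,F_{N+1},\dots$ such that $G_N(W)$ converges in $L_2(\p)$ to an element of this ball. After passing to a subsequence, the convergence is almost sure. The $G_N$ still satisfy \eqref{eq:limsup}. Define Borel functions with values in $[-\infty,\infty]$ by
$$\chi_{J,l}=\limsup_NG_N,\qquad\chi_J=\limsup_l\chi_{J,l}.$$

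Let $\Omega_0$ be the set of $w\in C$ such that $G_N(w)$ converges for all $J$ and $l$, and $\chi_{J,l}(w)\to w(J)$ for all $J$. It has Wiener measure one, because the $L_2$ errors $2^{-l}$ are summable. By \eqref{eq:limsup},
\begin{equation}\label{eq:chi}
|\chi_J(w+x)-w(J)|\le\rho_J(x),\qquad w\in\Omega_0,\ x\in D.
\end{equation}

For $z\in D$ and dyadic $t$, put
$$\Phi(z)_t=\limsup_{j\to\infty}\sum_{1\le k\le2^jt}\chi_{((k-1)2^{-j},\,k2^{-j}]}(z).$$
Let $\Phi(z)$ be the continuous extension of this function if it is finite and uniformly continuous, and the zero path otherwise. This is a Borel map.

Let $w\in\Omega_0$ and $\rho(x)<\infty$. By \eqref{eq:chi} and Lemma \ref{lem:rho}(a), for $z=w+x$ and $j$ large, the sum above minus $w_t$ has an increment over $J$ of modulus at most $\rho_J(x)$. This bound passes to the upper limit. By Lemma \ref{lem:rho}(b) the continuous extension exists, and summing over dyadic partitions gives
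\begin{equation}\label{eq:Phi}
V\big(\Phi(w+x)-w\big)\le\rho(x).
\end{equation}
Together with Lemma \ref{lem:rho}(c), this proves (i).

In particular, $\Phi$ is the identity on $\Omega_0$. For (ii), take $x=w'-w$ in \eqref{eq:Phi}. Lemma \ref{lem:rho}(c) gives $|dx|([0,1])\le2\sqrt2\,\Ha(E)+|dx|(E^c)$, which is the claim.
\end{proof}

\subsection{Replacing a linear drift by a singular one}\label{sec:flip}
For a compact set $E\subset\R$ let
$$c_n(E)=\inf\sum_k\sqrt{(|I_k|+2/n)\lambda(n)},$$
the infimum being over finite covers of $E$ by intervals. This set function is monotone, subadditive and translation invariant. An interval $I$ meets at most $n|I|+2$ sampling intervals. Hence
\begin{equation}\label{eq:adm}
x\in C,\quad c_n(\supp x)<s\quad\Longrightarrow\quad x\text{ is $(n,s)$-admissible}.
\end{equation}
Also, $h(|I|)\le\sqrt{(|I|+2/n)\lambda(n)}$, and the intervals in a cover of bounded cost have length $O(1/\lambda(n))$. Therefore
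\begin{equation}\label{eq:Hc}
\Ha(E)\le\liminf_nc_n(E).
\end{equation}
By extracting an almost surely convergent subsequence, a bound $c_n(E)\le s+o_\p(1)$ for a random set thus implies $\Ha(E)\le s$ almost surely.

The next lemma is a form, at resolution $1/n$, of the upper bound in \cite{TW,Per}.

\begin{lemma}\label{lem:records}
Let $B$ be a Brownian motion on $[0,\infty)$ with running maximum $S$. For $0\le u<v$ let $E(u,v)=\{t:B_t=S_t\in[u,v]\}$. Then
$$c_n\big(E(u,v)\big)\le\frac{v-u}{\sqrt2}+o_\p(1).$$
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(n)$. Fix $0<c<c'<\sqrt2$ and $\theta\in(0,1)$ with $c'^2<2(1-\theta)$. Consider the scales $r_j=\theta^jn^{-1/4}$, $j\ge0$, that are at least $n^{-1/2}$. Their number is of order $\ln n$. Call a time $t$ \emph{fast} if $B_{t+r}-B_t\ge c\sqrt{r\lambda}$ for one of these scales $r$. Let $p_n$ be the probability that $0$ is not fast.

The events $G_j=\{B_{r_j}-B_{\theta r_j}\ge c'\sqrt{r_j\lambda}\}$ are independent, and each has probability
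$$(\ln n)^{-c'^2/(2-2\theta)+o(1)}.$$
So the probability that none occurs is at most $\exp(-(\ln n)^\kappa)$ for some $\kappa>0$ and all large $n$. The event that $j$ is the smallest index for which $G_j$ occurs is independent of $B_{\theta r_j}$. On that event, $0$ is fast unless $B_{\theta r_j}<-(c'-c)\sqrt{r_j\lambda}$. Hence
$$p_n\le\exp(-(\ln n)^\kappa)+\exp\Big(-\frac{(c'-c)^2\lambda}{2\theta}\Big),\qquad\text{and so}\quad p_n\sqrt\lambda\to0.$$

Let $T_1$ be the hitting time of $u$, and let $T_{i+1}=\inf\{t\ge T_i+1/n:B_t=S_t\}$. Let $N$ be the number of $i$ with $S_{T_i}\le v$. The intervals $[T_i,T_i+1/n]$, $i\le N$, cover $E(u,v)$, and the event $\{i\le N\}$ is determined at time $T_i$.

Given the past at $T_i$, the event $B_{T_i+1/n}-B_{T_i}\ge n^{-1/2}$ has probability $\phi(-1)$. It can occur for at most $(v-u)\sqrt n+1$ indices $i\le N$. Thus $\E N=O(\sqrt n)$. By the strong Markov property, the expected number of $i\le N$ for which $T_i$ is not fast is $p_n\E N$. Each of the corresponding intervals costs $\sqrt{3\lambda/n}$, so their expected total cost is $O(p_n\sqrt\lambda)=o(1)$.

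Among the fast times $T_i$, $i\le N$, select $t_1<t_2<\dots$ as follows. Let $t_1$ be the first one. Given $t_k$, choose a scale $r^{(k)}$ at which it is fast, and let $t_{k+1}$ be the first one after $t_k+r^{(k)}$. The intervals $[t_k,t_k+r^{(k)}+1/n]$ cover all the remaining intervals $[T_i,T_i+1/n]$.

Since $B_{t_k}=S_{t_k}$, we have $S_{t_{k+1}}-S_{t_k}\ge c\sqrt{r^{(k)}\lambda}$. Treating the last selected time separately, we find that the total cost of these intervals is at most
$$\sqrt{1+3n^{-1/2}}\,\Big(\frac{v-u}c+\sqrt{n^{-1/4}\lambda}\Big).$$
As $c<\sqrt2$ was arbitrary, the lemma follows.
\end{proof}

Fix a partition of $(0,1]$ into intervals $Q_1,\dots,Q_M$. Let $b=(b_1,\dots,b_M)$ be independent Brownian bridges, from $0$ to $0$, on these intervals. For $y\in\R^M$, let $\Gamma(y,b)$ be the piecewise linear path with increments $y_l$ over $Q_l$, plus the bridge $b_l$ on each $Q_l$.

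\begin{prop}\label{prop:flip}
For each $a\in\R^M$ there is a continuous path $A$ of finite variation, a measurable function of $(a,b)$ vanishing when $a=0$, such that
\begin{equation}\label{eq:flip}
\Gamma(y,b)+A=\Gamma(y+a,b')\quad\text{for all }y\in\R^M,
\end{equation}
where $b'$ has the same law as $b$. Moreover,
\begin{equation}\label{eq:cost}
c_n(\supp A)\le\frac{\|a\|_1}{2\sqrt2}+o_\p(1),\qquad\Ha(\supp A)\le\frac{\|a\|_1}{2\sqrt2}\quad\text{a.s.}
\end{equation}
\end{prop}

\begin{proof}
We can work on each interval separately, say on $[0,T]$. By symmetry, assume $a=-2x<0$. The process $\beta_t=b_t+xt/T$ is a Brownian bridge from $0$ to $x$. Let $S$ be its running maximum and put
$$A_t=-2(S_t-S_T+x)^+.$$
Since $S_T\ge x$, this is a monotone path from $0$ to $a$. We claim that $\beta+A$ is a Brownian bridge from $0$ to $-x$. Then $b'_t=\beta_t+A_t+xt/T=b_t+A_t-at/T$ has the law of $b$, which is \eqref{eq:flip}.

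To prove the claim we use the bracketing of \cite{GK}. Take a walk with steps $\pm1$ that ends at height $k>0$. Match each down step with the first later up step that returns to its starting height, if there is one. The unmatched steps are $i$ up steps followed by $i-k$ down steps, where $i$ is the maximum of the walk. These up steps are exactly the steps that raise the running maximum. The stretches between unmatched steps are completely matched within themselves.

Turn the last $k$ unmatched up steps into down steps. The matching is unchanged, and the new walk ends at $-k$. The operation is undone by turning the first $k$ unmatched down steps into up steps. It is therefore a bijection between the walks of a given length ending at $k$ and those ending at $-k$.

On paths, this bijection is
$$w\mapsto w-2\Big(\max_{[0,\,\cdot\,]}w-\max_{[0,T]}w+w_T\Big)^+,$$
a map that commutes with rescaling and is continuous for the uniform norm. Rescaled uniform walks with a prescribed endpoint converge to the corresponding Brownian bridge \cite{Li}. The claim follows.

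For \eqref{eq:cost}, note that $\supp A$ is contained in the set $E(S_T-x,S_T)$ associated with $\beta$. On $[0,T']$, $T'<T$, the law of $\beta$ is absolutely continuous with respect to Wiener measure. Also $S_T>x$ almost surely, so the last record time of $\beta$ is less than $T$. Letting $T'\uparrow T$, we see that Lemma \ref{lem:records} holds for $\beta$, for each fixed pair $u<v$.

Now round $S_T-x$ down and $S_T$ up to multiples of $\eta>0$. Outside an event of arbitrarily small probability, only finitely many pairs $(u,v)$ occur. Hence $c_n(\supp A)\le(x+2\eta)/\sqrt2+o_\p(1)$. Since $\eta$ is arbitrary and $x=|a|/2$, this is the first bound. The second follows from \eqref{eq:Hc}.
\end{proof}

\subsection{Construction of the Markov kernels}\label{sec:kernel}
Suppose that the lengths $|Q_l|$ lie in $[1/(2M),2/M]$, and let $t>0$. Let $\xi$ have independent coordinates $\xi_l\sim\No(0,|Q_l|)$, independent of $b$. Define a Markov kernel from $\R^M$ to $C$ by
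$$K_t(z,\cdot)=\text{law of }\Gamma(z+t\xi,b).$$
Let $\Pi f$ be the function equal on each $Q_l$ to the mean of $f$ over $Q_l$. Let $\kappa_M$ be the supremum of $\|f-\Pi f\|_2$ over $f\in\F$ and over all such partitions. Under (F) we have $\kappa_M\to0$, because $\Pi$ is a contraction and $\F$ has, for every $\eta>0$, a finite $\eta$-net of continuous functions.

\begin{lemma}\label{lem:smooth}
Let $Y$ have law $P_f$ with $f\in\F$, let $y=(Y(Q_l))_l$, and let $e$ be any random vector in $\R^M$. Take $(\xi,b)$ independent of $(Y,e)$. The total variation distance between $P_f$ and the law of $Y^*=\Gamma(y+e+t\xi,b)$ is at most
$$\kappa_M+\sqrt M\,t^2+\frac{\sqrt M}t\,\E\|e\|_1.$$
\end{lemma}

\begin{proof}
We use Pinsker's inequality three times. Conditionally on $(y,e)$, the laws of $y+e+t\xi$ and $y+t\xi$ are within $\frac1{2t}(\sum_le_l^2/|Q_l|)^{1/2}\le\sqrt M\|e\|_1/t$. The Kullback--Leibler divergence of the law of $y+t\xi$ from that of $y$ is $\frac M2(t^2-\ln(1+t^2))\le Mt^4/4$. Finally, $\Gamma(y,b)$ has law $P_{\Pi f}$, which is within $\|f-\Pi f\|_2/2$ of $P_f$.
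\end{proof}

\subsection{Proofs of Theorems \ref{teo1}, \ref{teo2} and \ref{teo}}\label{sec:end}
Put $r=2\sqrt2\,s$.

STEP 1: \emph{From $\mo(s)$ to $\Wh(r)$.} For every $f\in L_2$, the Cameron--Martin theorem gives $Y\in\Omega_0$ almost surely. By Theorem \ref{teo3}(i), $\Phi(X)-Y$ is then a continuous path of variation at most $r$. So the law of $\Phi(X)$ belongs to $\Wh(r)_f$, and $\delta(\mo(s),\Wh(r))=0$.

STEP 2: \emph{From $\Qi_n(s_n)$ to $\Wh(r)$.} Fix $M,t,\eta$, let $n\ge2M$, and use the partition with endpoints $\lfloor ln/M\rfloor/n$. Let $F_l(X)$ be the function of Proposition \ref{prop:sum} evaluated at the observed increments in $Q_l$. Our kernel computes $z=(F_l(X))_l$ and then applies $K_t$.

The disjoint bursts $I_k$ satisfy $\sum_k\sqrt{|I_k|\lambda(n)}\le s_n$. Hence
$$\sum_kh(|I_k|)\le s_n,\qquad|I_k|\le\zeta_n:=s_n^2/\lambda(n)\to0.$$
Cutting them at the endpoints of the $Q_l$ raises the first sum by at most $Mh(\zeta_n)$. With $y=(Y(Q_l))_l$, Proposition \ref{prop:sum}(a) gives, for $n$ large,
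$$\|z-y\|_1\le2\sqrt2(1+\eta)\big(s_n+Mh(\zeta_n)\big)+R,\qquad R=\sum_l|F_l(Y)-y_l|.$$
The variable $R$ is a function of $Y$ alone. Under $P_0$ its $L_2$ norm is at most $M\eta$, by Proposition \ref{prop:sum}(b). The density $dP_f/dP_0$ has $L_2(P_0)$ norm $e^{\|f\|_2^2/2}$, so $\E R\le M\eta\,e^{\|f\|_2^2/2}$ under $P_f$.

Write $z-y=a+e$ with $\|a\|_1\le r$ and $\|e\|_1=(\|z-y\|_1-r)^+$. Then $\E\|e\|_1\le C_M\eta+o(1)$, uniformly in $f$ and in the nuisance, where $C_M$ depends only on $M$, $r$ and $\F$. The output of the kernel is
$$\Gamma(z+t\xi,b)=\Gamma(y+e+t\xi,b)+\Gamma(a,0),$$
and $\Gamma(a,0)$ is continuous with variation at most $r$. Lemma \ref{lem:smooth} and Property \ref{prop:glue} yield
$$\limsup_n\delta\big(\Qi_n(s_n),\Wh(r)\big)\le\kappa_M+\sqrt M\,t^2+\sqrt M\,C_M\eta/t.$$
Let $\eta\to0$, then $t\to0$, then $M\to\infty$.

STEP 3: \emph{From $\Wh(r)$ to $\mo(s)$.} Fix $M,t,\eta$ and use the partition into $M$ equal intervals. The kernel applies $K_t$ to $z=(X(Q_l))_l$. Here $\|z-y\|_1\le r$.

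If $r>0$, let $\mathcal A$ be a finite subset of $\{a:\|a\|_1<r\}$ that is an $\eta$-net of the closed ball for the $\ell_1$ norm. If $r=0$, let $\mathcal A=\{0\}$. Write, measurably, $z-y=a+e$ with $a\in\mathcal A$ and $\|e\|_1\le\eta$.

Let $Y^*=\Gamma(y+e+t\xi,b)$, and let $A^*$ be given by Proposition \ref{prop:flip} for $(a,b)$. Then
$$Y^*+A^*=\Gamma(z+t\xi,b').$$
Conditionally on $(z,a,\xi)$, the bridges $b'$ have the law of $b$. So $Y^*+A^*$ has exactly the law of the output of the kernel. By \eqref{eq:cost}, $A^*$ has size at most $s$. Lemma \ref{lem:smooth} and Property \ref{prop:glue} give
\begin{equation}\label{eq:back}
\delta\big(\Wh(r),\mo(s)\big)\le\kappa_M+\sqrt M\,t^2+\sqrt M\,\eta/t.
\end{equation}
The right-hand side can be made arbitrarily small. With Step 1, this proves Theorem \ref{teo2}.

STEP 4: \emph{From $\Wh(r)$ to $\Qi_n(s_n)$.} Use the kernel of Step 3 and keep the values at the times $i/n$. If $s=0$, then $A^*=0$ is admissible. If $s>0$, then $\max_{a\in\mathcal A}\|a\|_1/(2\sqrt2)<s=\lim s_n$. By \eqref{eq:cost} and \eqref{eq:adm}, $A^*$ is then $(n,s_n)$-admissible with probability tending to one. This convergence is uniform in $f$ and in the nuisance, since $\mathcal A$ is finite and $b$ is independent of $a$.

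Replace $A^*$ by $0$ when it is not admissible. We find that $\limsup_n\delta(\Wh(r),\Qi_n(s_n))$ is bounded by the right-hand side of \eqref{eq:back}. With Step 2, this proves Theorem \ref{teo1}.

STEP 5: \emph{Necessity of $s_n\to0$.} Let $f\ne g$ belong to $\F$ and let $r>0$. For small $\eta>0$, the law $P_{f+\eta(g-f)}$ belongs to $\Wh(r)_f$. Kernels contract the total variation distance, so
$$2\delta(\Wh(r),\Wh)\ge\|P_f-P_g\|_{TV}-\|P_{f+\eta(g-f)}-P_g\|_{TV}>0.$$
The last inequality holds because $\|P_f-P_g\|_{TV}=2\phi(\|f-g\|_2/2)-1$. If $s_n\ge s>0$ along a subsequence, then along it
$$\delta(\Qi_n(s_n),\Wh)\ge\delta(\Qi_n(s),\Wh)\longrightarrow\delta(\Wh(2\sqrt2\,s),\Wh)>0.$$
This completes the proof of Theorem \ref{teo}.\qed

\subsection{Proofs of the corollaries}\label{sec:cor}
\begin{proof}[Proof of Corollary \ref{cor1}]
Both paths lie in $\Omega_0$ almost surely, so \eqref{eq:two} is Theorem \ref{teo3}(ii). If $W$ is a semimartingale in a larger filtration, its local martingale part there is a Brownian motion, by L\'evy's characterisation. This gives the second statement.

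For sharpness, let $B$ be a Brownian motion with running maximum $S$. By Pitman's theorem \cite{P}, $R=2S-B$ is a three-dimensional Bessel process, so $W_t=R_t-\int_0^tdu/R_u$ is a Brownian motion. In the filtration of $B$ it decomposes as
$$W=-B+A,\qquad A_t=2S_t-\int_0^t\frac{du}{R_u}.$$
Let $E=\{t\le1:B_t=S_t\}$. Lemma \ref{lem:records} and \eqref{eq:Hc}, applied with $u=0$ and all rational $v$, give $\Ha(E)\le S_1/\sqrt2$. In particular, $E$ is Lebesgue null. So $|dA|(E)=2S_1$, which is positive and at least $2\sqrt2\,\Ha(E)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $r=2\sqrt2\,s$ and $\eta\in(0,1)$. Use the partition into $M=2^j$ equal intervals and write $W=\Gamma(y,b)$. Then $\sqrt M\,y$ is standard Gaussian and independent of $b$. Put $g(z)=\p(\Gamma(z,b)\in B)$.

By martingale convergence, $g(y)\to\mathbf 1_B(W)$ almost surely as $j\to\infty$. So for $j$ large there is a compact set $B'\subset\{g\ge1-\eta\}$ with $\p(y\in B')\ge\phi(\alpha-\eta)$. By Fact \ref{fact:gauss}, the Euclidean distance from $y$ to $B'$ is at most $r/\sqrt M$ with probability at least $\phi(\alpha-\eta+r)$. On this event let $y+a$ be a nearest point of $B'$, chosen measurably. Otherwise let $a=0$.

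Then $\|a\|_1\le r$, and $a$ is independent of $b$. The process $A$ of Proposition \ref{prop:flip} therefore has size at most $s$, and
$$\p(W+A\in B)=\E\,g(y+a)\ge(1-\eta)\,\phi(\alpha-\eta+r).$$
Let $\eta\to0$ to get the inequality.

Now take $B=\{w\in\Omega_0:w_1\le\alpha\}$. If $W\in\Omega_0$ and $W+A\in B$, then $\Phi(W+A)=W+A$. Theorem \ref{teo3}(i) gives $|A_1|\le r$, so $W_1\le\alpha+r$. This event has probability $\phi(\alpha+r)$.
\end{proof}

\appendix
\section{Proofs of some auxiliary facts}
\begin{proof}[Proof of Fact \ref{fact:h}]
For $r<e^{-e}$, the derivative of $h^2$ is $\ln\ln(1/r)-1/\ln(1/r)>0$. For larger $r$ we have $h(r)=\sqrt r$. So $h$ is continuous and non-decreasing. It is subadditive because $h(r)/r$ is non-increasing. Finally, $\lambda(2^ix)\le(1+i)\lambda(x)$, so one can take $C_0=\sum_{i\ge0}\sqrt{(1+i)2^{-i}}$.
\end{proof}

\begin{proof}[Proof of Property \ref{prop:glue}]
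Take a maximal coupling of the law of $Y^*$ with $P$, and draw $Y'$ from its conditional law given $Y^*$. Then $\p(Y'\ne Y^*)\le\eta$.
\end{proof}

\begin{proof}[Reduction to $\sigma\equiv1$]
Under (S), the map
$$\Psi(x)_t=\frac{x_t}{\sigma(t)}+\int_0^tx_u\frac{\sigma'(u)}{\sigma^2(u)}\,du$$
is a linear bimeasurable bijection of $D$, and of $C$. Its inverse has the same form, with $1/\sigma$ in place of $\sigma$. It sends $Y$ to $\int_0^\cdot f/\sigma+W$ and preserves supports. For paths of finite variation, $d\Psi(x)=dx/\sigma$. So it turns $\mo(s)$ and $\Wh(r)$ into the same models with unit diffusion coefficient and drift class $\F/\sigma$, which is compact if $\F$ is.

In $\Qi_n(s)$, let $\bar\sigma_n^2$ be the function equal on each sampling interval to the mean of $\sigma^2$ over it. Divide each increment by the corresponding value of $\bar\sigma_n$. This does not change which increments are corrupted, and the clean increments now have the law of those of $\int_0^\cdot f/\bar\sigma_n+W$. That law is within $\|f\|_2\|1/\bar\sigma_n-1/\sigma\|_\infty$ of the one with drift $f/\sigma$. This bound tends to $0$ uniformly on $\F$, and Property \ref{prop:glue} concludes.
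\end{proof}

\end{document}
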